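\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indi}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{An almost sure local limit theorem for Gaussian disordered Hamiltonians at positive entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auffinger and Chen showed that the limiting free energy, where it is differentiable, is carried by an energy window of diverging width $o(N)$. We consider Gaussian Hamiltonians of variance $O(N)$, near an energy that carries the free energy and whose entropy $s$, measured at macroscopic resolution, is positive. We prove that almost surely the Gibbs law of the energy is locally close to a multiple of Lebesgue measure, simultaneously on all intervals of length at least $e^{-\alpha N}$, for any $\alpha<s$. This determines the free energy and entropy of every such window. The hypotheses hold at every temperature for finite Ising $p$-spin mixtures and for the Gaussian Edwards--Anderson model in any dimension, both in zero field. For these models the threshold $s$ is optimal.
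\end{abstract}

\section{Introduction and main results}

This paper asks how thin an energy window can be while still containing its proper share of the partition function. For $N\geq1$, let $(\Sigma_N,\nu_N)$ be a probability space and consider the Hamiltonian
\begin{equation}\label{model}
H_N(\sigma)=b_N(\sigma)+\sqrt N\,g_N\cdot x_N(\sigma),\qquad |x_N(\sigma)|\leq K .
\end{equation}
Here $g_N$ is a standard Gaussian vector of any finite dimension, $b_N$ and $x_N$ are nonrandom measurable maps, and $K$ does not depend on $N$. The vectors $g_N$ may be coupled in any way. For $\beta\in\R$, write
\[
Z_N(\beta)=\int e^{\beta H_N}d\nu_N,\qquad F_N(\beta)=\frac1N\log Z_N(\beta),\qquad dG_{N,\beta}=\frac{e^{\beta H_N}}{Z_N(\beta)}\,d\nu_N ,
\]
where $Z_N(\beta)$ is assumed finite. We say that $e_0\in\R$ \emph{carries the free energy at $\beta$} if, for some nonrandom $F(\beta)\in\R$, almost surely
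\begin{equation}\label{carry}
F_N(\beta)\to F(\beta)\quad\text{and}\quad \frac1N\log G_{N,\beta}\Bigl(\Bigl|\frac{H_N}N-e_0\Bigr|\leq\varepsilon\Bigr)\to0\quad\text{for all }\varepsilon>0 .
\end{equation}

Suppose that $F_N\to F$ almost surely near $\beta$ and that $F$ is differentiable at $\beta$. Auffinger and Chen \cite[Theorem 1]{AC} proved, for general Hamiltonians, that the free energy is unchanged in the limit when one keeps only the configurations with $|H_N/N-F'(\beta)|\leq\varepsilon_N$. They deduced that these configurations have entropy $F(\beta)-\beta F'(\beta)$. In particular \eqref{carry} holds with $e_0=F'(\beta)$; their Chernoff bound works for any real $\beta$. Their $\varepsilon_N$ tends to zero at a speed governed by the convergence of $F_N$, and the width $N\varepsilon_N$ of their window is at least a positive power of $N$.

We shall reduce this width to an exponentially small one. The relevant exponent involves
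\[
\theta=-\lim_{r\downarrow0}\limsup_{N\to\infty}\frac1N\log\sup_m\nu_N\bigl(|x_N-m|\leq r\bigr)\in[0,\infty],
\]
which measures how many configurations the disorder distinguishes at macroscopic resolution. In the Ising models of Example \ref{ex}, $\theta=\log2$. Our assumption of positive entropy is
\begin{equation}\label{entropy}
s:=\theta+F(\beta)-\beta e_0>0 .
\end{equation}
Set $D_N(\delta)=[N(e_0-\delta),N(e_0+\delta)]$ and let $|I|$ be the length of an interval $I$. The main result says that near $Ne_0$ the Gibbs law of the energy looks locally like Lebesgue measure, with no exceptional window.

\begin{theorem}\label{thm1}
Assume \eqref{model}, \eqref{carry} and \eqref{entropy}. For every $\alpha\in(0,s)$ and $\eta>0$ there is $\delta>0$ with the following property. Almost surely, for all large $N$, and simultaneously for all intervals $I,J\subset D_N(\delta)$ of length at least $e^{-\alpha N}$,
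\begin{enumerate}
\item[$(i)$] $e^{-\eta N}|I|\leq G_{N,\beta}(H_N\in I)\leq |I|$;
\item[$(ii)$] $\displaystyle\Bigl|\log\frac{G_{N,\beta}(H_N\in I)}{|I|}-\log\frac{G_{N,\beta}(H_N\in J)}{|J|}\Bigr|\leq\eta\bigl(1+\diam(I\cup J)\bigr)$.
\end{enumerate}
\end{theorem}

As a consequence, the free energy and entropy formulas of \cite{AC} extend to windows whose center and width may both be chosen after seeing the disorder.

\begin{theorem}\label{thm2}
Assume \eqref{model}, \eqref{carry} and \eqref{entropy}. On a single event of probability one, the following holds for all sequences $e_N\to e_0$ and $\varepsilon_N\to0$ such that $N^{-1}\log(1/\varepsilon_N)\to\alpha\in[0,s)$. With $C_N=\{|H_N/N-e_N|\leq\varepsilon_N\}$,
\begin{enumerate}
\item[$(i)$] $\displaystyle\frac1N\log\int_{C_N}e^{\beta H_N}d\nu_N\to F(\beta)-\alpha$;
\item[$(ii)$] $\displaystyle\frac1N\log\nu_N(C_N)\to F(\beta)-\beta e_0-\alpha$;
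\item[$(iii)$] if $\nu_N$ is uniform on a finite set and $N^{-1}\log|\Sigma_N|\to\theta<\infty$, then the longest subinterval of $[Ne_N-1,Ne_N+1]$ containing no value of $H_N$ has length $e^{-sN+o(N)}$.
\end{enumerate}
\end{theorem}

We comment on the conclusions and the hypotheses.

\begin{remark}
The case $\alpha=0$ shows that every window near $Ne_0$ that is not exponentially small carries the full limiting free energy. No rate of convergence of $F_N$ is needed. In the setting of $(iii)$, both theorems fail for $\alpha>s$, because some windows are then empty.
\end{remark}

\begin{remark}
Differentiability is not required. If $F_N\to F$ almost surely near $\beta$, then both one-sided derivatives of $F$ at $\beta$ satisfy \eqref{carry}. Indeed, applying \cite{AC} at a point of differentiability $\beta'$ gives
\[
\liminf_{N\to\infty}\frac1N\log G_{N,\beta}\Bigl(\Bigl|\frac{H_N}N-F'(\beta')\Bigr|\leq\varepsilon\Bigr)\geq F(\beta')-F(\beta)-|\beta'-\beta|\bigl(|F'(\beta')|+\varepsilon\bigr),
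\]
and we may let $\beta'$ tend to $\beta$ from either side.
\end{remark}

\begin{remark}
Some assumption beyond those of \cite{AC} is unavoidable, since an integer-valued Hamiltonian misses intervals of length $1/2$. On the other hand, only a Gaussian component is needed. If $(b_N)$ is random and independent of $(g_N)$, the theorems apply conditionally on $(b_N)$.
\end{remark}

The closest earlier result that we know is \cite[Corollary 1.10]{Z}. It is a local limit theorem under the Gibbs measure for mean-field spin glasses, valid simultaneously over a family of small intervals, at inverse temperatures below the static transition. It compares the law of the energy with an explicit Gaussian law and gives rates. The same paper shows that the Gaussian description of the density of states fails beyond the transition. Theorem \ref{thm1} does not identify the global shape of the law, but it needs neither high temperature nor a mean-field structure.

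Thin windows also appear in the local REM conjecture of Bauke and Mertens \cite{BM}, which concerns the distribution of the levels next to one prescribed energy. Bovier and Kurkova proved it for mean-field and short-range spin glasses in ranges of subextensive energies \cite{BK1}, and treated extensive energies in the generalized random energy model \cite{BK2}. See \cite{CF} for randomly thinned linear models. We do not study level statistics. Our estimates are almost sure and cover exponentially many windows at once. In the following standard models they cover the whole bulk of the spectrum.

\begin{example}[Mixed $p$-spin and Edwards--Anderson models]\label{ex}
Let $\nu_N$ be uniform on $\{-1,1\}^N$, and let all couplings below be independent standard Gaussians. The mixed $p$-spin model is
\[
H_N(\sigma)=\sum_{p=2}^{p_0}\frac{c_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p=1}^Ng_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},
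\]
with the $c_p$ not all zero. It includes the Sherrington--Kirkpatrick model. The Edwards--Anderson model is $H_N(\sigma)=\sum_{i\sim j}g_{ij}\sigma_i\sigma_j$, where the sum is over the nearest-neighbor edges of $\{1,\dots,n\}^d$, the dimension $d\geq1$ is fixed, and $N=n^d$. In both cases let $\mathcal N(I)=\#\{\sigma:H_N(\sigma)\in I\}$.
\end{example}

\begin{theorem}\label{thm3}
For the models of Example \ref{ex}, Theorems \ref{thm1} and \ref{thm2}, including item $(iii)$, apply at every $\beta\in\R$, with $e_0=F'(\beta)$ and $s=s(\beta):=\log2+F(\beta)-\beta F'(\beta)>0$. Moreover, for any $B,\varepsilon>0$, almost surely
\[
\frac1N\log\frac{\mathcal N(I)}{|I|}\to s(\beta)\qquad\text{and}\qquad\frac{\mathcal N(I+u)}{\mathcal N(I)}\to e^{-\beta u},
\]
uniformly over $|\beta|\leq B$, $|u|\leq B$ and intervals $I\ni NF'(\beta)$ with $e^{-(s(\beta)-\varepsilon)N}\leq|I|\leq1$.
\end{theorem}

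The second limit says that the temperature obtained by comparing two neighboring energy shells of a single sample is the canonical one, even when the shells are exponentially thin.

\section{Proofs of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}

The proof has two parts. We first show that the logarithm of a smoothed density of states is nearly semiconvex on every scale between $1$ and a small multiple of $N$. This transports its slope from the macroscopic scale to scale one, as in Kesten's ratio limit theorem \cite{Ke}. We then show that the high frequencies of the density of states are uniformly negligible. This uses high moments, in the spirit of the work of Erd\H{o}s and Hall on random subset sums \cite{EH}, and an estimate of Littlewood--Offord type. Both parts rest on a partition of a measure into sub-Gaussian pieces. Decompositions into concentrated pieces at a small entropy cost were developed by Austin \cite{Au} and Eldan \cite{El}; the version needed here follows from a density increment argument.

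Until the end of the proof of Theorem \ref{thm1} we take $K=1$. This is no loss: replacing $(H_N,\beta,e_0)$ by $(H_N/K,K\beta,e_0/K)$ preserves $s$, and the change of lengths is absorbed by adjusting $\alpha$ and $\eta$. We usually omit the index $N$, and write $Q[f]=\int f\,dQ$. Put $L=|\beta|+1$ and
\[
\chi(u)=e^{-L|u|},\qquad W(E)=\int\chi(H-E)\,d\nu,\qquad U(E)=\log Z_N(\beta)-\beta E-\log W(E).
\]
The function $\log W$ is $L$-Lipschitz and $U$ is $2L$-Lipschitz. Since $\chi(u)\leq e^{\beta u}$, we have $U\geq0$. Also
$U(Ne_0)\leq2L\varepsilon N-\log G_{N,\beta}(|H-Ne_0|\leq\varepsilon N)$ for every $\varepsilon>0$. Thus \eqref{carry} gives, almost surely,
\begin{equation}\label{start}
U(Ne_0)=o(N),\qquad \frac1N\log W(Ne_0)\to F(\beta)-\beta e_0 .
\end{equation}

Fix $\alpha<\alpha_1<\alpha_2<s$ and $\delta_0>0$ with $\alpha_2+(2L+1)\delta_0<s$. Set
\[
\kappa=\alpha_2/3,\qquad W_*=\exp\bigl(N(F(\beta)-\beta e_0-2L\delta_0)\bigr).
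\]
By \eqref{start}, almost surely $W\geq W_*$ on $D_N(\delta_0)$ for all large $N$. Next, there is $r\in(0,1)$ such that, for large $N$ and every linear subspace $V$ of dimension at most $\sqrt N$,
\begin{equation}\label{tube}
\nu\bigl(\dist(x,V)\leq r\bigr)\leq e^{-(\alpha_2+\delta_0)N}W_* .
\end{equation}
Indeed, the right side equals $e^{-\theta'N}$ for some $\theta'<\theta$, and the points of the unit ball within distance $r$ of $V$ are covered by $(3/r)^{\sqrt N}$ balls of radius $2r$. Below, $C$ and $c$ are positive constants depending only on the parameters fixed so far.

Finally, fix a real even Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let
\[
\varphi_h=h^{-1}\varphi(\cdot/h),\qquad\psi_h=\varphi_h-\varphi_{2h},\qquad q_E(du)=e^{-u^2}\,\nu(H-E\in du).
\]
The two parts of the proof are the following propositions.

\begin{proposition}\label{prop1}
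There are $C,c_0>0$ such that almost surely, for all large $N$, the following holds. For every $E\in D_N(\delta_0/2)$ and $N^{1/10}\leq w\leq c_0\sqrt N$, there is a smooth $\Phi:\R\to\R$ with
\begin{equation}\label{Phi1}
|\Phi'|\leq L,\qquad-Cw^{-2}\leq\Phi''\leq C,\qquad|\Phi'''|\leq C
\end{equation}
and
\begin{equation}\label{Phi2}
\sup_{|v|\leq w^2}\bigl|\log W(E+v)-\Phi(v)\bigr|\leq\frac{Cw^3}{\sqrt N}.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop2}
Almost surely, for all large $N$, all integers $E\in D_N(\delta_0)$, and all $h\geq e^{-\alpha_1N}$ of the form $h=2^{-i}N^{-1/20}$ with $i$ a positive integer,
\[
\|q_E*\psi_h\|_\infty\leq N^{-2}W(E).
\]
\end{proposition}

Their proofs use two lemmas about a probability measure $Q$ on $\Sigma$ such that
\begin{equation}\label{spread}
\sup_mQ\bigl(|x-m|\leq r\bigr)\leq e^{-3\kappa N}.
\end{equation}

\begin{lemma}\label{lem1}
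Assume \eqref{spread} and $e^{\kappa N}\geq4$. There are a finite partition $\Sigma=R\cup\bigcup_jA_j$ with $Q(R)\leq e^{-\kappa N}$ and $Q(A_j)>0$, and vectors $m_j$ with $|m_j|\leq1$, such that the following holds. On $A_j$, the vector $y=x-m_j$ satisfies $r<|y|\leq2$, and $Q_j=Q(\,\cdot\,|A_j)$ satisfies
\begin{equation}\label{subg}
Q_j\bigl[\exp\bigl(\kappa N(y\cdot\omega)^2/2\bigr)\bigr]\leq9\qquad\text{for every unit vector }\omega .
\end{equation}
\end{lemma}

\begin{proof}
Begin with $R=\Sigma$. As long as $Q(R)>e^{-\kappa N}$, put
\[
\Lambda=\sup_{m,\ \rho\geq0}e^{-\kappa N\rho^2}Q\bigl(R\cap\{|x-m|\leq\rho\}\bigr).
\]
The choice $(m,\rho)=(0,1)$ shows that $\Lambda\geq e^{-2\kappa N}$. Choose $(m,\rho)$ achieving at least $\Lambda/2$. We may take $|m|\leq1$, since projecting $m$ on the unit ball does not increase $|x-m|$. We may also take the first such pair in a fixed countable dense list, so that the construction is measurable in $Q$.

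Let $A=R\cap\{r<|x-m|\leq\rho\}$. By \eqref{spread},
\[
Q(A)\geq\tfrac12\Lambda e^{\kappa N\rho^2}-e^{-3\kappa N}\geq\tfrac14\Lambda e^{\kappa N\rho^2}.
\]
If a point of $A$ satisfies $(x-m)\cdot\omega\geq t\geq0$, then $|x-m-t\omega|^2\leq\rho^2-t^2$. The definition of $\Lambda$ therefore gives
\[
Q\bigl(A\cap\{(x-m)\cdot\omega\geq t\}\bigr)\leq\Lambda e^{\kappa N(\rho^2-t^2)}\leq4e^{-\kappa Nt^2}Q(A).
\]
Using this for $\pm\omega$ and integrating the tail yields \eqref{subg}. Declare $A$ a cell, remove it from $R$, and repeat. Each cell has mass at least $e^{-2\kappa N}/4$, so the procedure stops.
\end{proof}

Call $(\sigma^1,\dots,\sigma^k)$ \emph{resonant} if $|\sum_it_ix(\sigma^i)|\leq1$ for some real numbers $t_i$ with $1/2\leq|t_i|\leq2$.

\begin{lemma}\label{lem2}
For every $A>0$ there are an even integer $k$ and an integer $N_0$, depending only on $A,\kappa,r$, such that \eqref{spread} and $N\geq N_0$ imply $Q^{\otimes k}(\text{resonant})\leq e^{-AN}$.
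\end{lemma}

\begin{proof}
Let $k=2n$. Take a net of mesh $1/k$ for each coefficient $t_i$. The number of net points depends only on $k$, so it suffices to bound the probability that $S=\sum_it_ix(\sigma^i)$ has norm at most $2$ for fixed coefficients.

Use the partition of Lemma \ref{lem1}. The probability that more than $n$ samples lie in $R$ is at most $2^ke^{-\kappa nN}$. Otherwise, condition on the cells of all samples, select the first $n$ samples outside $R$, and condition on the values of the others. After relabeling, $S=v_0+\sum_{i\leq n}t_iy_i$, where $v_0$ is fixed and the $y_i$ are independent, have norm greater than $r$, and satisfy \eqref{subg}.

By \eqref{subg}, $\e e^{Nv\cdot y_i}\leq9e^{N|v|^2/(2\kappa)}$ for every vector $v$. Expanding the square, we obtain for $\lambda>0$
\[
\e e^{-\lambda N|v+t_iy_i|^2}\leq9e^{-\lambda Nr^2/4}\,e^{-(\lambda-8\lambda^2/\kappa)N|v|^2}.
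\]
The numbers $\lambda_i=\kappa/(16i)$ satisfy $\lambda_i-8\lambda_i^2/\kappa\geq\lambda_{i+1}$. Integrating out $y_1,\dots,y_n$ in turn gives
\[
\p(|S|\leq2)\leq e^{4\lambda_1N}\e e^{-\lambda_1N|S|^2}\leq9^n\exp\Bigl(\frac{\kappa N}4-\frac{\kappa r^2N}{64}\sum_{i=1}^n\frac1i\Bigr).
\]
Since the harmonic series diverges, a large $n$ gives the claim.
\end{proof}

Both propositions are proved by splitting off a part of the disorder. For fixed $E$ and $1\leq w\leq\sqrt N$, write $g=\sqrt{1-w^2/N}\,g'+wN^{-1/2}\xi$ with $g',\xi$ independent standard Gaussian vectors. Then
\[
H-E=a+w\,\xi\cdot x,
\]
where $a=a(\sigma)$ is determined by $g'$. Put $W'=\int\chi(a)\,d\nu$ and $dQ=\chi(a)\,d\nu/W'$, and let $\p_\xi,\e_\xi$ denote integration over $\xi$ alone. We have $\e_\xi W(E)/W'\leq2e^{L^2w^2/2}$. Jensen's inequality gives $W(E)/W'\geq\exp(-Lw\,Q[|\xi\cdot x|])$ and $\e_\xi\exp(Q[|\xi\cdot x|]^2/4)\leq\sqrt2$. By Markov's inequality,
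\begin{equation}\label{compare}
\p_\xi\Bigl(\Bigl|\log\frac{W(E)}{W'}\Bigr|>2L^2\tau\Bigr)\leq4e^{-\tau}\qquad\text{for }\tau\geq w^2 .
\end{equation}
Suppose that $2L^2\tau\leq\delta_0N$. Outside the event in \eqref{compare}, the inequality $W(E)\geq W_*$ implies the $g'$-measurable event
\[
\Omega'=\{W'\geq e^{-\delta_0N}W_*\}.
\]
On $\Omega'$, \eqref{tube} gives
\begin{equation}\label{Qtube}
Q\bigl(\dist(x,V)\leq r\bigr)\leq e^{-\alpha_2N}\qquad\text{whenever }\dim V\leq\sqrt N .
\end{equation}
Taking $V=\R m$ shows that \eqref{spread} holds there.

\begin{proof}[\bf Proof of Proposition \ref{prop1}]
By rounding $E$ and replacing $w$ with $\lceil w\rceil+1$, it is enough to treat integers $E\in D_N(\delta_0)$ and integers $w$. There are $O(N^{3/2})$ such pairs. Take $c_0$ so small that $2L^2c_0^2\leq\delta_0$. In view of \eqref{compare} with $\tau=w^2$ and the Borel--Cantelli lemma, it suffices to fix $g'\in\Omega'$ and to construct $\Phi$ with $\p_\xi$-probability at least $1-Ce^{-w^2}$.

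\smallskip
\emph{Step 1: definition of $\Phi$.} Apply Lemma \ref{lem1} to $Q$. Let $\Psi(z)=\chi(a+z)/\chi(a)$, which also depends on $\sigma$. Then
\[
e^{-L|z|}\leq\Psi(z)\leq e^{L|z|},\qquad \frac{W(E+v)}{W'}=Q\bigl[\Psi(w\xi\cdot x-v)\bigr].
\]
With $\xi'$ an independent copy of $\xi$, define
\[
\overline W(v)=\sum_jQ(A_j)\,\e_{\xi'}Q_j\bigl[\Psi(w\xi'\cdot y+w\xi\cdot m_j-v)\bigr],\qquad\Phi=\log(W'\,\overline W).
\]
The function $\overline W$ is a positive mixture of translates of $\chi$, each convolved with a Gaussian density of variance $w^2|y|^2\geq r^2w^2\geq1$. In particular $|\Phi'|\leq L$. The function $e^{v^2/(2r^2w^2)}\overline W(v)$ is a mixture of log-convex functions, hence log-convex, so $\Phi''\geq-(rw)^{-2}$. Finally, $\overline W$ is the convolution of the standard Gaussian density with a function whose logarithm is $L$-Lipschitz. Therefore $|\overline W^{(i)}|\leq C\overline W$ for $i\leq3$. This proves \eqref{Phi1}.

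\smallskip
\emph{Step 2: concentration within a cell.} Let $M\geq1$ be a constant, to be chosen depending only on $L$, and let $[t]$ denote the point of $[-Mw^2,Mw^2]$ nearest to $t$. For $|z|\leq(M+1)w^2$, set
\[
Y_j(z)=Q_j\bigl[\Psi([w\xi\cdot y]+z)\bigr],\qquad\overline Y_j(z)=\e_\xi Y_j(z).
\]
Let $\langle\cdot\rangle$ be the average under $Q_j$ tilted by this integrand. The tilted measure has density at most $e^{2L(2M+1)w^2}$ with respect to $Q_j$. By Jensen's inequality and \eqref{subg}, for every unit vector $\omega$,
\[
\exp\bigl(\kappa N\langle|y\cdot\omega|\rangle^2/2\bigr)\leq9e^{2L(2M+1)w^2},\qquad\text{so}\qquad\langle|y\cdot\omega|\rangle\leq\frac{Cw}{\sqrt N}.
\]
The derivative of $\xi\mapsto\log Y_j(z)$ in direction $\omega$ is at most $Lw\langle|y\cdot\omega|\rangle$ in absolute value. This function is therefore Lipschitz with constant $\lambda=Cw^2/\sqrt N$. Gaussian concentration \cite[Theorems 5.5 and 5.6]{BLM} gives
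\[
0\leq\log\overline Y_j(z)-\e_\xi\log Y_j(z)\leq\frac{\lambda^2}2,\qquad
\p_\xi\bigl(|\log Y_j(z)-\e_\xi\log Y_j(z)|>\lambda Mw\bigr)\leq2e^{-M^2w^2/2}.
\]
Both $\log Y_j$ and $\log\overline Y_j$ are $L$-Lipschitz in $z$. Take a union bound over a grid of mesh $1/N$, and use $w\geq N^{1/10}$. For large $N$ we find that, with probability at least $1-e^{-M^2w^2/8}$,
\begin{equation}\label{good}
|\xi\cdot m_j|\leq Mw\qquad\text{and}\qquad\sup_{|z|\leq(M+1)w^2}\Bigl|\log\frac{Y_j(z)}{\overline Y_j(z)}\Bigr|\leq\frac{C_0w^3}{\sqrt N},
\end{equation}
where $C_0$ depends only on $L,M,\kappa$. Call the cell $A_j$ \emph{good} if \eqref{good} holds. For $|v|\leq w^2$, the sums
\[
S_1(v)=\sum_{j\text{ good}}Q(A_j)Y_j(w\xi\cdot m_j-v),\qquad S_2(v)=\sum_{j\text{ good}}Q(A_j)\overline Y_j(w\xi\cdot m_j-v)
\]
agree up to a factor $\exp(\pm C_0w^3/\sqrt N)$. The uniformity in $z$ in \eqref{good} is what permits the random argument here.

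\smallskip
\emph{Step 3: the discarded terms.} Put $m=m_j$ on $A_j$, and put $m=0$, $y=x$ on $R$. Let $\mathcal B$ be the set of $(\sigma,\xi,\xi')$ such that $\sigma$ is not in a good cell, or $|\xi\cdot y|>Mw$, or $|\xi'\cdot y|>Mw$. If $M^2c_0^2\leq8\kappa$, its probability, with $\sigma$ drawn from $Q$, is at most
\[
e^{-\kappa N}+5e^{-M^2w^2/8}\leq6e^{-M^2w^2/8}.
\]
For $|v|\leq w^2$, all the integrands in $W(E+v)/W'$, $\overline W(v)$, $S_1(v)$ and $S_2(v)$ lie between $0$ and
\[
\Xi=\exp\bigl(Lw(w+|\xi\cdot m|+|\xi\cdot y|+|\xi'\cdot y|)\bigr).
\]
Hence $|W(E+v)/W'-S_1(v)|$ and $|\overline W(v)-S_2(v)|$ are both at most $\mathcal E=\e_{\xi'}Q[\Xi\indi_{\mathcal B}]$, which does not depend on $v$.

The second moment of $\Xi$ is at most $e^{C_1w^2}$, with $C_1$ depending only on $L$. By the Cauchy--Schwarz inequality we can fix $M$ so that $\e_\xi\mathcal E\leq e^{-5L^2w^2}$. By Markov's inequality and \eqref{compare}, with probability at least $1-5e^{-w^2}$,
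\[
\mathcal E\leq e^{-4L^2w^2}\qquad\text{and}\qquad\inf_{|v|\leq w^2}\frac{W(E+v)}{W'}\geq e^{-3L^2w^2}.
\]
On this event $S_1(v)=(1+O(e^{-w^2}))W(E+v)/W'$. If also $C_0c_0\leq1/2$, Step 2 gives $S_2(v)\geq\frac12e^{-3L^2w^2-w^2/2}$, and so $\overline W(v)=(1+O(e^{-w^2/2}))S_2(v)$. Together with Step 2, these estimates prove \eqref{Phi2}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop2}]
Fix $E$ and $h$, split the disorder with $w=1$, and fix $g'\in\Omega'$. Let $k$ be given by Lemma \ref{lem2} with $A=(\alpha_1+1)/(1-\alpha_1/\alpha_2)$. Put $f=q_E*\psi_h$. The Fourier transform of $\psi_h$ is supported in $\{1/2\leq h|t|\leq2\}$. Thus $f=f*\varphi_{h/2}$, and H\"older's inequality gives $\|f\|_\infty^k\leq Ch^{-1}\int f^k$. Consequently
\begin{equation}\label{moment}
\e_\xi\|f\|_\infty^k\leq\frac Ch\int|T|\,d\nu^{\otimes k},\qquad T=\e_\xi\int_\R\prod_{i=1}^ke^{-u_i^2}\psi_h(v-u_i)\,dv,
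\end{equation}
where $u_i=a_i+\xi\cdot x_i$, $a_i=a(\sigma^i)$ and $x_i=x(\sigma^i)$. We bound $T$ in two ways.

Call an index $i\geq2$ \emph{degenerate} if $x_i$ is within distance $r$ of the span of $x_1,\dots,x_{i-1}$. Let $j$ be the number of degenerate indices. We claim that
\begin{equation}\label{size}
|T|\leq Ch^{-j}\prod_{i=1}^k\chi(a_i)^2 .
\end{equation}
Let $\xi_0$ be the projection of $\xi$ on the span of $x_1,\dots,x_k$. Then $e^{-u_i^2}\leq C\chi(a_i)^2e^{2L|\xi_0|}$. As this span has dimension at most $k$, the density of $\xi_0$ multiplied by $e^{2Lk|\xi_0|}$ is at most a constant times the Gaussian density with doubled covariance. Under the latter law, take the conditional expectation of $|\psi_h(v-u_i)|$ given $u_1,\dots,u_{i-1}$, successively for $i=k,\dots,2$. A degenerate index contributes at most $\|\psi_h\|_\infty\leq C/h$. For any other index the conditional density of $u_i$ is at most $1/r$, so it contributes at most $\|\psi_h\|_1/r\leq C$. The remaining factor has integral $\|\psi_h\|_1$ in $v$. This proves \eqref{size}.

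Now suppose that the tuple is not resonant. By Fourier inversion, $\int\prod_i\psi_h(v-u_i)\,dv$ is the integral of $e^{\mathrm it\cdot u}$ against a measure of total variation at most $Ch^{-k}$, supported where $1/2\leq h|t_i|\leq2$ for all $i$. On this support $|\sum_it_ix_i|>1/h$. Also $\prod_ie^{-u_i^2}=\e_\zeta e^{\mathrm i\zeta\cdot u}$, where the $\zeta_i$ are independent centered Gaussians of variance $2$. Splitting according to whether $\sum_i|\zeta_i|\leq1/(2h)$, we get
\[
|T|\leq Ch^{-k}\sup_t\e_\zeta\exp\Bigl(-\frac12\Bigl|\sum_i(t_i+\zeta_i)x_i\Bigr|^2\Bigr)\leq Ch^{-k}e^{-c/h^2}.
\]
The geometric mean of this bound and \eqref{size} is at most $Ce^{-c/h^2}\prod_i\chi(a_i)$, with a new $c$. Using \eqref{size} alone for resonant tuples, we arrive at
\[
\int|T|\,d\nu^{\otimes k}\leq C(W')^k\Bigl(e^{-c/h^2}+Q^{\otimes k}\bigl[e^{\alpha_1Nj}\indi_{\text{resonant}}\bigr]\Bigr).
\]
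By \eqref{Qtube} and successive conditioning, $Q^{\otimes k}[e^{\alpha_2Nj}]\leq2^k$. H\"older's inequality and Lemma \ref{lem2} then give
\[
Q^{\otimes k}\bigl[e^{\alpha_1Nj}\indi_{\text{resonant}}\bigr]\leq2^ke^{-A(1-\alpha_1/\alpha_2)N}=2^ke^{-(\alpha_1+1)N}.
\]
Since $e^{-\alpha_1N}\leq h\leq N^{-1/20}$, \eqref{moment} becomes $\e_\xi\|f\|_\infty^k\leq C(W')^ke^{-cN^{1/10}}$.

Apply Markov's inequality, and \eqref{compare} with $\tau=N^{1/20}$. For large $N$, the probability that $W(E)\geq W_*$ and $\|f\|_\infty>N^{-2}W(E)$ is at most $Ce^{-N^{1/20}}$. There are $O(N^2)$ pairs $(E,h)$, so the Borel--Cantelli lemma applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
We work on the event where \eqref{start} and both propositions hold; the rest of the argument is deterministic. Let $\delta>0$ be small and then $N$ large. The constants do not depend on $\delta$. By \eqref{start},
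\begin{equation}\label{Usmall}
0\leq U\leq5L\delta N\qquad\text{on }D_N(2\delta).
\end{equation}

\emph{Step 1: $U$ varies slowly.} For $1\leq\ell\leq\sqrt\delta N$, apply Proposition \ref{prop1} with $w=\ell^{2/5}N^{1/10}$. This value is admissible for small $\delta$, and $w^2\geq\ell$. For $E\in D_N(\delta_0/2)$ we obtain
\begin{equation}\label{second}
U(E+\ell)+U(E-\ell)-2U(E)\leq C\Bigl(\frac{\ell^2}{w^2}+\frac{w^3}{\sqrt N}\Bigr)\leq C\ell\Bigl(\frac\ell N\Bigr)^{1/5}.
\end{equation}
Fix $E\in D_N(2\delta)$ and a sign, and put $d(\ell)=(U(E)-U(E\pm\ell))/\ell$. Inequality \eqref{second}, centered at $E\pm\ell$, gives
\[
d(\ell)\leq d(2\ell)+C(\ell/N)^{1/5}.
\]
Start from $\ell\in[1,3]$ and double until reaching $\ell'\in[\sqrt\delta N,2\sqrt\delta N]$. The errors form a geometric series with sum at most $C\delta^{1/10}$. Since $U\geq0$ everywhere, \eqref{Usmall} gives $d(\ell')\leq5L\sqrt\delta$. Therefore $U(E)-U(E')\leq C\delta^{1/10}$ whenever $E\in D_N(2\delta)$ and $1\leq|E-E'|\leq3$. Exchange the two points and chain, comparing points at distance less than $1$ through a third point. This yields
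\begin{equation}\label{slow}
|U(E)-U(E')|\leq C\delta^{1/10}\bigl(1+|E-E'|\bigr),\qquad E,E'\in D_N(3\delta/2).
\end{equation}

\emph{Step 2: a candidate density.} Let $E$ be an integer within distance $1$ of $D_N(\delta)$, and take $\Phi$ from Proposition \ref{prop1} with $w=N^{1/10}$. By \eqref{Phi2} and \eqref{slow}, the function $\Phi(v)+\beta v$ has oscillation at most $C\delta^{1/10}$ on $[-2,2]$. Its third derivative is bounded. Centered differences with step $\delta^{1/30}$ therefore show that $|\Phi'+\beta|+|\Phi''|\leq C\delta^{1/30}$ on $[-1,1]$. Define
\[
p=\frac{L^2e^\Phi-(e^\Phi)''}{2L}=\frac{L^2-(\Phi')^2-\Phi''}{2L}\,e^\Phi,\qquad c_\beta=\frac{L^2-\beta^2}{2L}\in\bigl[\tfrac12,1\bigr).
\]
Then $|p(v)|+|p'(v)|\leq CW(E)e^{L|v|}$ on $\R$, and
\begin{equation}\label{pvalue}
p(v)=\bigl(c_\beta+O(\delta^{1/30})\bigr)W(E+v),\qquad|v|\leq1 .
\end{equation}

\emph{Step 3: removing the smoothing.} The distribution $L^2\chi-\chi''$ is $2L$ times the Dirac mass at zero. Hence, for smooth $f$ having Gaussian decay together with its first two derivatives,
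\[
\int f(H-E)\,d\nu-\int fp=\frac1{2L}\int(L^2f-f'')(v)\bigl(W(E+v)-e^{\Phi(v)}\bigr)dv .
\]
The difference $|W(E+v)-e^{\Phi(v)}|$ is at most $CW(E)e^{L|v|}$ everywhere, and at most $CN^{-1/5}W(E)e^{L|v|}$ for $|v|\leq N^{1/5}$. Take $h_0=N^{-1/20}$ and $f(v)=e^{-v^2}\varphi_{h_0}(z-v)$, with $z\in\R$ arbitrary. Then $|L^2f-f''|\leq Ch_0^{-3}e^{-v^2/2}$. The function $\tilde p(v)=e^{-v^2}p(v)$ is $CW(E)$-Lipschitz, so
\[
\|q_E*\varphi_{h_0}-\tilde p\|_\infty\leq C\bigl(h_0^{-3}N^{-1/5}+h_0\bigr)W(E)\leq CN^{-1/20}W(E).
\]
Choose $h=2^{-i}h_0$ in $[e^{-\alpha_1N},2e^{-\alpha_1N}]$. Summing Proposition \ref{prop2} over the $O(N)$ intermediate scales gives
\begin{equation}\label{fine}
\|q_E*\varphi_h-\tilde p\|_\infty\leq CN^{-1/20}W(E).
\end{equation}

We use the following case of Esseen's smoothing inequality \cite[Chapter V, \S1]{Pe}. If a finite positive measure $q$ and a real Schwartz function $\phi$ have the same Fourier transform on $[-1/h,1/h]$, then $|q(I)-\int_I\phi|\leq Ch\|\phi\|_\infty$ for every interval $I$. With $q=q_E$ and $\phi=q_E*\varphi_h$, this and \eqref{fine} give
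\[
\Bigl|q_E(I)-\int_I\tilde p\Bigr|\leq C\bigl(N^{-1/20}|I|+e^{-\alpha_1N}\bigr)W(E).
\]
Let $I\subset[-1,1]$ have length between $e^{-\alpha N}$ and $2e^{-\alpha N}$. The right side is then $o(|I|W(E))$, and $e^{-v^2}$ and $e^{\beta v}$ are constant on $I$ up to a factor $1+o(1)$. These estimates are uniform in $E$ and $I$. Using \eqref{pvalue} and the identity $e^{\beta t}W(t)/Z_N(\beta)=e^{-U(t)}$, we obtain
\begin{equation}\label{final}
G_{N,\beta}(H\in J)=\bigl(c_\beta+O(\delta^{1/30})\bigr)\int_Je^{-U(t)}dt
\end{equation}
for $J=E+I$. Every interval $J\subset D_N(\delta)$ of length at least $e^{-\alpha N}$ is a disjoint union of such intervals, so \eqref{final} holds for it too. For small $\delta$, item $(i)$ follows from \eqref{final} and \eqref{Usmall}, and item $(ii)$ follows from \eqref{final} and \eqref{slow}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Intersect the events of Theorem \ref{thm1} over rational values of its two parameters. Since $C_N$ corresponds to an energy interval of length $2N\varepsilon_N$, Theorem \ref{thm1}$(i)$ gives $N^{-1}\log G_{N,\beta}(C_N)\to-\alpha$. This proves $(i)$. Item $(ii)$ follows because $H_N=Ne_0+o(N)$ uniformly on $C_N$.

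For $(iii)$, Theorem \ref{thm1}$(i)$ excludes empty subintervals of length $e^{-\alpha'N}$, for each $\alpha'\in(0,s)$ and large $N$. Conversely, $(ii)$ with $\varepsilon_N=1/N$ shows that $e^{sN+o(N)}$ configurations have energy in $[Ne_N-1,Ne_N+1]$. By the pigeonhole principle, some empty subinterval has length at least $e^{-sN-o(N)}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
Both models have the form \eqref{model}. The limit $F=\lim\e F_N$ exists by \cite{Pa} and \cite{CG}, and $F_N\to F$ almost surely by Gaussian concentration. The function $t\mapsto\e F_N(\sqrt t)$ is known to be concave. See \cite[Remark 5.6]{CHI} for the mixed model. For the Edwards--Anderson model, \cite[Section 4]{ALMP} proves that the expected log partition function is concave in the bond variances in the presence of a centered Gaussian field, whose variance may be sent to zero. Since $F$ is also convex and even, it is differentiable at every $\beta\neq0$. The bound $0\leq F(\beta)\leq K^2\beta^2/2$ covers $\beta=0$. Thus \eqref{carry} holds with $e_0=F'(\beta)$.

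Next we show that $\theta=\log2$. Suppose that $|x(\sigma)-x(\sigma')|\leq2r$. In the mixed model, the overlap $R=\sigma\cdot\sigma'/N$ then satisfies $(1-|R|)\sum_pc_p^2\leq2r^2$. In the Edwards--Anderson model, $\sigma_i\sigma_j\neq\sigma_i'\sigma_j'$ on at most $r^2N$ edges, and the edge products determine a configuration up to sign. In both cases the number of such $\sigma'$, for a given $\sigma$, has an exponential growth rate that vanishes as $r\downarrow0$. As each configuration has mass $2^{-N}$, we get $\theta=\log2$.

To see that $s(\beta)>0$, let $\Delta_i(\sigma)$ be the decrease of $H_N$ when the $i$th spin is flipped. The Shannon entropy of $G_{N,\beta}$ is at least the sum of the conditional entropies of each spin given all the others. With Jensen's inequality, this gives
\[
\log2+F_N(\beta)-\beta F_N'(\beta)\geq\frac1N\sum_iG_{N,\beta}\bigl[\log(1+e^{-\beta\Delta_i})\bigr]\geq\log\Bigl(1+\exp\Bigl(-\frac{|\beta|}N\max_\sigma\Bigl|\sum_i\Delta_i(\sigma)\Bigr|\Bigr)\Bigr).
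\]
Write $H_N=\sum_AJ_A\prod_{i\in A}\sigma_i$, with independent centered Gaussians $J_A$ and sets $A$ of bounded size. Then $\sum_i\Delta_i=2\sum_A|A|J_A\prod_{i\in A}\sigma_i$ is centered Gaussian with variance $O(N)$. By a union bound, the maximum above is almost surely $O(N)$. Since $F_N'(\beta)\to F'(\beta)$ by convexity, $s(\beta)>0$.

It remains to prove the uniform limits. Fix $\eta\in(0,1)$ and $|\beta_0|\leq B$. Apply Theorem \ref{thm1} at $\beta_0$ with some $\alpha\in(0,s(\beta_0))$ exceeding $s(\beta_0)-\varepsilon/2$, and obtain $\delta$. The functions $F'$ and $s$ are continuous, so on a neighborhood of $\beta_0$ we have
\[
|\beta-\beta_0|<\eta,\qquad|F'(\beta)-F'(\beta_0)|<\min(\eta,\delta/2),\qquad|s(\beta)-s(\beta_0)|<\min(\eta,\varepsilon/2).
\]
For such $\beta$ and large $N$, the intervals $I$ and $I+u$ in the statement lie in $D_N(\delta)$ and have length at least $e^{-\alpha N}$. Cut $I$ into pieces $I'$ of length between $e^{-\alpha N}$ and $2e^{-\alpha N}$. If $E$ is an endpoint of $I'$, then
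\[
\mathcal N(I')=(1+o(1))\,2^NZ_N(\beta_0)e^{-\beta_0E}\,G_{N,\beta_0}(H_N\in I'),
\]
and likewise for $I'+u$. Items $(i)$ and $(ii)$ of Theorem \ref{thm1} now give the two limits, uniformly on this neighborhood, up to errors $C_B\eta+o(1)$, where $C_B$ depends only on $B$. Cover $[-B,B]$ by finitely many such neighborhoods, and let $\eta\downarrow0$ along a sequence.
\end{proof}

\end{document}
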